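\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathcal{T}}
\def\A{\mathcal{A}}
\def\Leb{\mathrm{Leb}}

\title{Cutoff for the Adjacent-Swap Markov Chain\\ on Coalescent Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A ranked binary tree records the order in which the lineages of a sample merge under Kingman's coalescent. Simper and Palacios introduced an adjacent-swap Markov chain on ranked trees with $n$ leaves and placed its mixing time between the orders $n^3$ and $n^4$. We prove that the chain has cutoff, and we locate the cutoff to within its window, which has order $n^3$. The mixing time is $\lambda^{-1}n^3\log n+O(n^3)$ for labeled trees and $\lambda^{-1}n^3(\log n-\log\log n)+O(n^3)$ for unlabeled trees. Here $\lambda=14.68\ldots$ is the square of the first positive zero of the Bessel function $J_1$. From a typical initial tree, the distance to stationarity has an explicit Gaussian limit profile.
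\end{abstract}

\section{Introduction}

In Kingman's coalescent \cite{Kingman}, the ancestral lineages of $n$ individuals merge two at a time until one is left. If the waiting times are forgotten, what remains is a \textbf{labeled ranked tree shape}: a rooted binary tree with $n$ labeled leaves, whose internal nodes carry the ranks $1,\dots,n-1$ in the order of the mergers. The coalescent induces the uniform law $\pi^L$ on the set $\T_n^L$ of these trees. Erasing the leaf labels gives an \textbf{unlabeled ranked tree shape}. We write $\T_n$ for the set of these and $\pi$ for the image of $\pi^L$, which is known as the Tajima distribution.

Both spaces are explored by Markov chain Monte Carlo in population genetics, and the smaller size of $\T_n$ is one reason to prefer it \cite{Palacios}. Simper and Palacios \cite{SP} defined a chain with local moves on each space and showed that both mixing times lie between constant multiples of $n^3$ and $n^4$. They conjectured the order $n^3\log n$ for the unlabeled chain. They left open whether there is a cutoff, and how much time is saved by erasing the labels. We prove cutoff for both chains and show that the saving is asymptotic to an explicit constant times $n^3\log\log n$.

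The remainder of this section describes the chain, states the results and reviews earlier work. Section~\ref{sec:prelim} collects general tools. Section~\ref{sec:chain} studies the motion of one node given the motion of all nodes of higher rank, and Section~\ref{sec:diffusion} approximates this motion by a diffusion. The lower bounds and the limit profile are proved in Section~\ref{sec:lower}, and the upper bounds in Section~\ref{sec:upper}.

\subsection{Trees as arrangements of cards}

Following \cite[Lemma 1]{SP}, encode a tree by the unordered pairs $\mathbf p_1,\dots,\mathbf p_{n-1}$, where $\mathbf p_i$ holds the two children of the node of rank $i$. Every leaf and every rank $j\le n-2$ appears exactly once. The only constraint is that rank $j$ appears in a pair of index greater than $j$.

It is convenient to count from the root. Put $N=n-1$. Call the pair $\mathbf p_i$ \textit{site} $n-i$, call the node of rank $j\le n-2$ \textit{card} $n-1-j$, and call the leaves cards $N,\dots,2N$. A labeled tree is then an arrangement of the cards $1,\dots,2N$ on the sites $1,\dots,N$, two to a site, in which
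\[
\text{card $c$ lies at a site } x\le m_c:=\min(c,N).
\]
The unlabeled tree is the list of the sites of cards $1,\dots,n-2$.

\subsection{Markov chain and main results}

\begin{definition}[\cite{SP}]
One step of the adjacent-swap chain chooses $x\in\{1,\dots,N-1\}$, a card at site $x$ and a card at site $x+1$, all uniformly. The two cards are exchanged, unless the card chosen at site $x$ is card $x$, in which case nothing happens.
\end{definition}

There are $W=4(n-2)$ equally likely \textit{proposals} at each step. The chain on $\T_n^L$ has stationary law $\pi^L$, and its projection to $\T_n$ is a Markov chain with stationary law $\pi$ \cite[Section 3]{SP}. For either chain, let $d_\xi(t)$ be the total variation distance to stationarity after $t$ steps from the tree $\xi$. Let $t_n^L(\varepsilon)$ and $t_n(\varepsilon)$ be the first time at which $\max_\xi d_\xi(t)<\varepsilon$, on $\T_n^L$ and $\T_n$ respectively. The mixing times of \cite{SP} correspond to $\varepsilon=1/4$.

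Let $z_1=3.8317\ldots$ be the first positive zero of the Bessel function $J_1$, and put $\lambda=z_1^2$.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all large $n$,
\[
\Big|\,t_n^L(\varepsilon)-\frac{n^3}{\lambda}\log n\,\Big|\le C_\varepsilon n^3
\]
and
\[
\Big|\,t_n(\varepsilon)-\frac{n^3}{\lambda}\big(\log n-\log\log n\big)\Big|\le C_\varepsilon n^3 .
\]
\end{theorem}

Thus both chains have cutoff at $\lambda^{-1}n^3\log n$, and $t_n^L(\varepsilon)-t_n(\varepsilon)\sim\lambda^{-1}n^3\log\log n$. For a typical initial tree we also find the distance inside the window. For real $w$, set
\[
T_n^L(w)=\Big\lfloor\frac{n^3}{\lambda}(\log n+w)\Big\rfloor,\qquad
T_n(w)=\Big\lfloor\frac{n^3}{\lambda}\big(\log n-\log(2\log n)+w\big)\Big\rfloor .
\]

\begin{theorem}\label{thm:profile}
Fix $w$. Let $t=T_n^L(w)$ for the labeled chain and $t=T_n(w)$ for the unlabeled chain. If $\xi$ is drawn from the stationary law, then as $n\to\infty$,
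\[
d_\xi(t)\longrightarrow 2\Phi\big(\tfrac12e^{-w/2}\big)-1\quad\text{in probability},
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

The limit is positive for every $w$, so the window in Theorem~\ref{thm:main} cannot be reduced to $o(n^3)$.

The proof reveals the trajectories of the cards in the order $1,2,\dots$. Given the earlier trajectories, card $c$ is a random walk in a known environment. The rejected proposals give it a drift away from the root. We show that, on the time scale $2nm_c^2$, it behaves like the distance to the center of a Brownian motion reflected in a disc. The number $\lambda$ is the first nonzero radial Neumann eigenvalue of the unit disc, and card $c$ contributes about $\exp(-\lambda t/(nm_c^2))$ to a squared distance from equilibrium. All $n$ leaves contribute at the slowest rate. Among the internal nodes, only about $n/\log n$ have $m_c$ close enough to $n$ to matter. This is the source of the $\log\log n$ term.

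\subsection{Related work}

\paragraph{Markov chains on trees.} The bounds of \cite{SP} come from a test function and a coupling, and we know of no published improvement on them. More is known for unranked trees, or cladograms. Diaconis and Holmes \cite{DH} gave a sharp analysis of a chain with nonlocal moves, using an encoding by perfect matchings. For Aldous's chain \cite{Aldous00}, which moves one leaf at a time, Schweinsberg \cite{Schweinsberg} found the order $n^2$ of the relaxation time. F\'eray and Teyssier \cite{FT} recently showed that the mixing time has the same order.

\paragraph{Markov chains on permutations.} The adjacent transposition shuffle was studied by Aldous \cite{Aldous83}. Wilson \cite{Wilson} found the order of its mixing time, and Lacoin \cite{Lacoin} proved cutoff. Tang and Yang \cite{TY} extended Lacoin's theorem to inhomogeneous rates, and Defant \cite{Defant} proved cutoff on the cycle. A Gaussian profile like that of Theorem~\ref{thm:profile} was obtained by Lacoin \cite{LacoinProfile} for exclusion on the cycle. In all of these models a single card or particle performs a fixed random walk. Here the jump probabilities of a card depend on the other cards, and the dependence affects the leading constant. For permutations with one-sided restrictions, Blumberg \cite{Blumberg} studied cutoff for a walk that uses nonlocal transpositions.

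\paragraph{Methods.} Conditioning a card on the trajectories of previously revealed cards is an idea found in Morris \cite{Morris} and in Morris, Rogaway and Stegers \cite{MRS}. Its closest use to ours is by Defant \cite{Defant}, who combines it with the entropy chain rule and reveals the cards in a random order, as we do for the leaves. We also use total positivity \cite{Karlin} and the martingale approach to hydrodynamic limits \cite{KL}. The main new step is a local limit theorem for the conditioned card (Lemma~\ref{lem:llt}). It needs only that the empirical distribution of the unrevealed cards stay close to its equilibrium shape.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is large and $C$ is an absolute constant whose value may change. The norms $\|\cdot\|_p$ refer to Lebesgue measure on $(0,1]$, and $\E[Y;\A]$ means $\E[Y\mathbf 1_\A]$.

Our first tool is a stopped form of the entropy chain rule.

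\begin{lemma}\label{lem:chainrule}
Let $Z_1,\dots,Z_M\in(0,1]$ be adapted to a filtration $(\mathcal F_c)_{c\ge0}$, and let $Z_c$ have conditional density $\tilde g_c$ given $\mathcal F_{c-1}$. Let $\Lambda$ be the product of deterministic probability densities $g_c\ge1/2$. Then, for every $\gamma>0$,
\[
\|\mathrm{Law}(Z)-\Lambda\|_{TV}\le \P\Big(\sum_{c}\|\tilde g_c-g_c\|_2^2>\gamma\Big)+\sqrt\gamma .
\]
\end{lemma}

\begin{proof}
Let $c_*$ be the first index at which the partial sum of $\|\tilde g_c-g_c\|_2^2$ exceeds $\gamma$, with $c_*=\infty$ if there is none. The event $\{c<c_*\}$ belongs to $\mathcal F_{c-1}$. Put $Z'_c=Z_c$ for $c<c_*$, and draw $Z'_c$ independently from $g_c$ for $c\ge c_*$. Then $\P(Z\ne Z')$ is at most the probability in the statement. By the chain rule and convexity, the relative entropy of $\mathrm{Law}(Z')$ with respect to $\Lambda$ is at most
\[
\E\sum_{c<c_*}\int\tilde g_c\log\frac{\tilde g_c}{g_c}\le\E\sum_{c<c_*}\int\frac{(\tilde g_c-g_c)^2}{g_c}\le2\gamma .
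\]
Pinsker's inequality completes the proof.
\end{proof}

For probability densities or vectors, write $g\preceq g'$ if $g(y)g'(y')\ge g(y')g'(y)$ whenever $y<y'$. This relation is preserved by averaging either argument. A Markov kernel is \textit{totally positive of order two} (TP$_2$) if $K(x,\cdot)\preceq K(x',\cdot)$ whenever $x<x'$. Products of TP$_2$ matrices are TP$_2$, by the Cauchy--Binet formula. We need the following classical facts \cite{Karlin}.

\begin{lemma}\label{lem:order}
If $g\preceq g'$, then $\int_0^a(g-g')\ge0$ for all $a$, and $\|g-g'\|_1=2\max_a\int_0^a(g-g')$. If $g\preceq g'\preceq g''$, then $\|g-g'\|_1\le\|g-g''\|_1$.
\end{lemma}

\begin{proof}
The definition rules out points $y<y'$ with $g(y)<g'(y)$ and $g(y')>g'(y')$. So $g-g'$ is nonnegative to the left of some point and nonpositive to its right. Since its integral is zero, the first two claims follow. The third follows from $\int_0^a(g-g')\le\int_0^a(g-g'')\le\frac12\|g-g''\|_1$.
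\end{proof}

Finally we describe the limiting diffusion. Define
\[
\mathcal D=\{\phi\in C^3[0,1]:\phi'(0)=\phi'(1)=0\},\qquad
\mathcal L\phi(r)=\phi''(r)+\frac{\phi'(r)}{r},
\]
and $\|\phi\|=\max_{0\le i\le3}\|\phi^{(i)}\|_\infty$. For $\phi\in\mathcal D$ we have $\phi'(r)/r=\int_0^1\phi''(vr)\,dv$. So the supremum and the Lipschitz constant of $\mathcal L\phi$ are at most $2\|\phi\|$. Also $\int_0^1\mathcal L\phi(r)\,2r\,dr=0$.

Let $0=z_0<z_1<\cdots$ be the nonnegative zeros of $J_1$, and put
\[
\phi_j(r)=\frac{J_0(z_jr)}{|J_0(z_j)|},\qquad e_j(q)=\phi_j(\sqrt q).
\]
Then $\phi_j\in\mathcal D$ and $\mathcal L\phi_j=-z_j^2\phi_j$. We use these standard facts \cite[Chapters II, VII, XV, XVIII]{Watson}: the $e_j$ form an orthonormal basis of $L^2(0,1]$; for $j\ge1$, $z_j$ has order $j$ and $|J_0(z_j)|$ has order $j^{-1/2}$; $J_0$ and all its derivatives are bounded by $1$; and $(zJ_1)'=zJ_0$, with $|J_1(z)|\le Cz^{-1/2}$. They give, for $j\ge1$ and $a\in[0,1]$,
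\begin{equation}\label{eq:bessel}
\|\phi_j\|+\|e_j'\|_\infty\le Cj^{7/2},\qquad
\Big|\int_0^ae_j\Big|=\frac{2\sqrt a\,|J_1(z_j\sqrt a)|}{z_j|J_0(z_j)|}\le\frac Cj .
\end{equation}
The kernels
\[
p_\theta(q,q')=\sum_{j\ge0}e^{-z_j^2\theta}e_j(q)e_j(q'),\qquad\theta>0,
\]
form the transition semigroup of the squared radius of reflected Brownian motion in the unit disc, with the Laplacian as generator. By \eqref{eq:bessel}, $p_\theta(q,q')$ is bounded and Lipschitz in $(\theta,q,q')$ for $1/2\le\theta\le2$. For $\theta\ge1$,
\begin{equation}\label{eq:plarge}
|p_\theta-1|\le Ce^{-\lambda\theta},\qquad
\big|p_\theta(q,q')-1-e^{-\lambda\theta}e_1(q)e_1(q')\big|\le Ce^{-z_2^2\theta}.
\end{equation}

\section{The adjacent-swap chain, one card at a time}\label{sec:chain}

Let $X_t$ be the labeled chain and $X_t(c)$ the site of card $c$. Fix $c$. Its \textit{environment} is $\omega_t=(X_t(1),\dots,X_t(c-1))$. A card is \textit{free} if its number is at least $c$ and its site is at most $m_c$. Define
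\[
m=m_c,\qquad k=k_c=2m_c-c+1,\qquad \tau=\tau_c=\tfrac12Wm_c^2 .
\]
There are always $k$ free cards, and $k\le m+1$, with equality if $c\le N$. Let $\eta_t(x)\in\{0,1,2\}$ count the free cards at site $x$, and let $\mu_t=\eta_t/k$. Both are functions of $\omega_t$. Call $x$ \textit{occupied} if $\eta_t(x)>0$. We add a superscript $c$ when several cards are under discussion.

Let $B_t(x)$ be the indicator that card $x$ is at site $x$, with $B_t(0)=0$. For $x<m$ this too is a function of $\omega_t$. By the definition of the chain, when card $c$ is at $x$ it moves
\begin{equation}\label{eq:jumps}
\begin{aligned}
&\text{to $x+1$ with probability } 2/W &&\text{if } x<m,\\
&\text{to $x-1$ with probability } (2-B_t(x-1))/W &&\text{if } x>1,
\end{aligned}
\end{equation}
and otherwise stays where it is.

\subsection{The conditional kernel}

\begin{lemma}\label{lem:kernel}
\leavevmode
\begin{enumerate}
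\item[(i)] If $X_0\sim\pi^L$, the law of $X_0(c)$ given $\omega_0$ is $\mu_0$.
\item[(ii)] The environment is a Markov chain whose transitions do not depend on the other cards. Given $X_0$ and the path of the environment, $X_t(c)$ is an inhomogeneous Markov chain on the occupied sites. Its kernel $K_{s,t}$ from time $s$ to time $t$ depends only on $\omega_s,\dots,\omega_t$.
\item[(iii)] $K_{s,t}$ is TP$_2$, and $\mu_sK_{s,t}=\mu_t$.
\item[(iv)] $\sum_x\mu_t(x)\big(1-K_{t,t+1}(x,x)\big)\le2/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each site two distinguishable slots. Every tree corresponds to $2^N$ assignments of cards to slots. If the cards are placed in increasing order, card $c$ may take any of the $k_c$ vacant slots at the sites $1,\dots,m_c$, whatever the earlier choices were. This proves (i).

Card $1$ never moves, so let $c\ge2$. A proposal involving a card of the environment uses two sites $x,x+1\le m$. A proposal at such sites is rejected only when it selects card $x$ at site $x$, and card $x$ belongs to the environment. Hence, for $\omega'\ne\omega$, the number of proposals that change $\omega$ into $\omega'$ depends only on $\omega$ and $\omega'$. By subtraction, the number $Z$ of proposals that leave $\omega$ unchanged depends only on $\omega$. Given the step $\omega\to\omega'$, card $c$ moves by a kernel $K$ of one of three types.
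\begin{enumerate}
\item Two cards of the environment are exchanged. Then $K$ is the identity.
\item Exactly one card of the environment moves, from $y$ to $x$. It is exchanged with a uniformly chosen free card at $x$. So $K(x,y)=1/\eta(x)$, and the other off-diagonal entries vanish.
\item The environment does not change. Then $K(x,x\pm1)=\eta(x\pm1)/Z$, and the other off-diagonal entries vanish.
\end{enumerate}
The pair $(\omega_t,X_t(c))$ therefore has transition probabilities $\P(\omega\to\omega')K(x,y)$, whatever the positions of the remaining cards. Multiplying along a path gives (ii).

In every case $\eta K=\eta'$. In case 3 this holds because $\eta(x)K(x,y)$ is symmetric. The two proposals that select card $1$ are always rejected, so
\begin{equation}\label{eq:Z}
Z\ge2+\sum_x\eta(x)\eta(x+1).
\end{equation}
This gives (iv) in case 3, and (iv) is clear in the other cases.

As $K$ is tridiagonal, it is TP$_2$ provided that
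\[
K(x,x)K(x+1,x+1)\ge K(x,x+1)K(x+1,x)
\]
whenever $x$ and $x+1$ are occupied. The right side vanishes in cases 1 and 2. In case 3, \eqref{eq:Z} shows that the diagonal entries are at least $2/Z$, while the off-diagonal entries are at most $2/Z$. Taking products proves (iii).
\end{proof}

The next bound is crude, but it holds from every initial state. Put
\[
\rho_c(t)=\max_{x\text{ occupied}}\|K_{0,t}(x,\cdot)-\mu_t\|_{TV}.
\]
By Lemma~\ref{lem:kernel}(iii), this is nonincreasing in $t$. Let $H_x$ be the time at which card $c$, started from $x$, first reaches $m$.

\begin{lemma}\label{lem:crude}
Fix $\omega_0$. For occupied sites $x\le y\le y'$,
\[
\|K_{0,t}(y,\cdot)-K_{0,t}(y',\cdot)\|_{TV}\le\P(H_x>t\mid\omega_0,\dots,\omega_t).
\]
Moreover, $\E H_x\le\frac\tau2(1-x^2/m^2)$ and $\E\rho_c(t)\le2^{-\lfloor t/\tau\rfloor}$.
\end{lemma}

\begin{proof}
The one-step kernels are stochastically monotone by Lemma~\ref{lem:order}. Given the environment, we can therefore couple the walks from all occupied sites so that they keep their order and stay together after meeting. When the walk from $x$ reaches $m$, all walks to its right have met it. This proves the first claim.

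By \eqref{eq:jumps}, $X_t(c)^2$ has drift at least $4/W$ per step while $X_t(c)<m$. Optional stopping gives $\E H_x\le W(m^2-x^2)/4$, which is the second claim. In particular $\P(H_x>\tau)\le1/2$ from every state, so $\P(H_x>t)\le2^{-\lfloor t/\tau\rfloor}$. Take $x$ to be the leftmost occupied site. Since $\mu_t$ is an average of the rows of $K_{0,t}$, the last claim follows.
\end{proof}

\subsection{Quantile coordinates}

For an occupied site $x$, let $I_t(x)=\big(\mu_t[1,x-1],\,\mu_t[1,x]\big]$. These intervals partition $(0,1]$. Let $x_t(q)$ be the site whose interval contains $q$, and define
\[
\kappa_{s,t}(q,q')=\frac{K_{s,t}(x_s(q),x_t(q'))}{\mu_t(x_t(q'))}.
\]
By Lemma~\ref{lem:kernel}, this is a doubly stochastic TP$_2$ density bounded by $k$. As integral kernels, $\kappa_{s,t}\kappa_{t,u}=\kappa_{s,u}$.

Using independent extra randomness, let $U_t(c)$ be uniform on $I^c_t(X_t(c))$. This is a randomized Rosenblatt transformation \cite{Rosenblatt}. Set $M=2N$ for the labeled chain and $M=n-2$ for the unlabeled chain, and write $U_t=(U_t(1),\dots,U_t(M))$. The vector $U_t$ is obtained from the sites of cards $1,\dots,M$ by a fixed Markov kernel, and it determines those sites recursively. By Lemma~\ref{lem:kernel}(i), the kernel maps the stationary law to Lebesgue measure $\Leb$ on $(0,1]^M$. Consequently
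\begin{equation}\label{eq:dist}
d_{X_0}(t)=\|\mathrm{Law}(U_t\mid X_0)-\Leb\|_{TV}.
\end{equation}
In the unlabeled case, the subscript $X_0$ stands for the shape of $X_0$.

\subsection{The distribution of the free cards}

Define
\[
\Delta^c_t=\sup_{0\le r\le1}\big|\mu^c_t\{x:x\le rm_c\}-r^2\big|.
\]
Call card $c$ \textit{principal} if $m_c\ge n/20$ and $k_c\ge n^{1/200}$. Call $X_0$ \textit{exchangeable} if its law is invariant under permutations of the leaves. In that case every $X_t$ is exchangeable.

\begin{lemma}\label{lem:shape}
Let $\mathcal G_A$ be the event that
\[
\Delta_u^c\le20A\,2^{-\lfloor u/\tau_N\rfloor/2}+2n^{-1/800}\quad\text{for all principal $c$ and all $u\le n^4$}.
\]
If $X_0$ is exchangeable and $A\ge1$, then $\P(\mathcal G_A)\ge1-4/A-o(1)$, uniformly in the law of $X_0$. If $X_0\sim\pi^L$, then $\P(\mathcal G_0)\to1$.
\end{lemma}

\begin{proof}
Fix $u$ and a site $x$. For $x\le a\le N$, let $h_a=(a+1)\mu_u^a[1,x]$ count the cards numbered at least $a$ at the sites $1,\dots,x$. In equilibrium, counts of this kind are described by the urn of Janson and Kersting \cite{JK}. We have $h_x=x+1$ and $h_{a+1}=h_a-\mathbf 1\{X_u(a)\le x\}$. Summing the increments of $ah_a$ gives, for $x\le c\le N$,
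\begin{equation}\label{eq:urn}
\mu_u^c[1,x]-\frac{x(x+1)}{c(c+1)}=-\sum_{a=x}^{c-1}\frac{a+1}{c(c+1)}\Big(\mathbf 1\{X_u(a)\le x\}-\mu_u^a[1,x]\Big).
\end{equation}
Given $X_0$ and the trajectories of cards $1,\dots,a-1$, the bracket has mean at most $\rho_a(u)$ in absolute value. Put $\bar\rho(u)=n^{-1}\sum_{a<N}\rho_a(u)$. For $c\ge n/20$, the right side of \eqref{eq:urn} is thus within $20\bar\rho(u)$ of a sum of at most $c$ martingale differences, each bounded by $1/c$. By the Azuma--Hoeffding inequality, that sum exceeds $n^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt n/40}$.

Now let $c>N$. By exchangeability, $\mu_u^c$ is the empirical distribution of $k_c$ leaves sampled without replacement, while $\mu^N_u$ is that of all the leaves. Hoeffding's inequality for such samples \cite{Hoeffding} gives
\[
\P\big(|\mu_u^c[1,x]-\mu_u^N[1,x]|>k_c^{-1/4}\big)\le2e^{-2\sqrt{k_c}}.
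\]
Take a union bound over $x$, principal $c$ and $u\le n^4$. With probability $1-o(1)$, all these $c$ and $u$ satisfy
\begin{equation}\label{eq:shape}
\Delta_u^c\le20\bar\rho(u)+n^{-1/4}+C/n+n^{-1/800}.
\end{equation}
By Lemma~\ref{lem:crude}, the sum $\sum_{i\ge0}2^{i/2}\bar\rho(i\tau_N)$ has mean less than $4$. It is therefore at most $A$ with probability at least $1-4/A$. Since $\bar\rho$ is nonincreasing, the first claim follows.

If $X_0\sim\pi^L$, condition only on the trajectories of cards $1,\dots,a-1$. The conditional law of $X_u(a)$ is then $\mu_0^aK^a_{0,u}=\mu_u^a$. The brackets in \eqref{eq:urn} are themselves martingale differences, and \eqref{eq:shape} holds without the term $\bar\rho(u)$.
\end{proof}

\section{Diffusion approximation}\label{sec:diffusion}

Until Section~\ref{sec:sum}, we fix a card $c$ and an arbitrary initial environment $\omega_0$. No constant depends on either. Let
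\[
\A_{s,t}(\delta)=\{\Delta_u\le\delta\text{ for all }s\le u\le t\},\qquad\text{where }\delta\ge k^{-1/2}.
\]
Lemmas~\ref{lem:weak}--\ref{lem:llt} are trivial when $\delta$ is bounded away from zero, so their proofs assume that $\delta$ is small. Note that $1/m\le2/k\le2\delta^2$.

For a measure $\nu$ on the sites, write $\nu(\phi)=\sum_x\nu(x)\phi(x/m)$. If $\Delta_u\le\delta$, then for all $q\in(0,1]$ and all Lipschitz $g$,
\begin{equation}\label{eq:quantile}
\big|(x_u(q)/m)^2-q\big|\le\delta,\qquad
\Big|\mu_u(g)-\int_0^1g(r)\,2r\,dr\Big|\le\delta\,\mathrm{Lip}(g).
\end{equation}

\subsection{Identifying the drift}

The drift in \eqref{eq:jumps} is carried by the rare events $B_u(x)=1$. We do not estimate their frequency directly. The same drift acts on every free card, so it can be read off from the fact that $\mu_u$ hardly changes.

\begin{lemma}\label{lem:weak}
Let $\nu_0=f_0\mu_0$, where $f_0$ is nonincreasing with values in $[0,1]$, and put $\nu_u=\nu_0K_{0,u}$. For $\phi\in\mathcal D$ and $t\le2\tau$,
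\[
\E\Big[\,\Big|\nu_t(\phi)-\nu_0(\phi)-\frac1\tau\sum_{u<t}\nu_u(\mathcal L\phi)\Big|\,;\,\A_{0,t}(\delta)\Big]\le C\|\phi\|\,\delta^{1/6}.
\]
\end{lemma}

\begin{proof}
Write $\A=\A_{0,t}(\delta)$ and $\nu_u=f_u\mu_u$. The number $f_u(y)$ is the mean of $f_0$ under the probability vector proportional to $\mu_0(\cdot)K_{0,u}(\cdot,y)$. By total positivity, these vectors increase with $y$ in the order $\preceq$. Hence $f_u$ is nonincreasing on the occupied sites, with values in $[0,1]$.

\medskip\noindent\textit{Step 1: a martingale identity.} Define
\[
\alpha_u^\phi(x)=\frac{\mu_u(x)B_u(x-1)}{W}\Big(\phi\big(\tfrac xm\big)-\phi\big(\tfrac{x-1}m\big)\Big),\qquad
\beta_u^\phi(x)=\frac{\mu_u(x)}{\tau}\,\frac{\phi'(x/m)}{x/m}.
\]
Averaging $K_{u,u+1}$ over the next step of the environment gives \eqref{eq:jumps}. By Taylor's formula,
\[
\E[\nu_{u+1}(\phi)-\nu_u(\phi)\mid\omega_0,\dots,\omega_u]
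=\frac{\nu_u(\phi'')}\tau+\sum_xf_u(x)\alpha_u^\phi(x)+O\Big(\frac{\|\phi\|}{k\tau}\Big).
\]
At the sites $1$ and $m$ we have used that $\phi'(0)=\phi'(1)=0$ and that each site has mass at most $2/k$.

The mass that $K_{u,u+1}$ moves in $\nu_u$ is at most $2/k$ by Lemma~\ref{lem:kernel}(iv), and its conditional mean is at most $4/W$ by \eqref{eq:jumps}. So the increment of $\nu_u(\phi)$ has conditional second moment at most $(\|\phi\|/m)^2\cdot 8/(kW)=4\|\phi\|^2/(k\tau)$. It follows that for any interval of times $V=[s,s')\subset[0,t)$,
\begin{equation}\label{eq:mart}
\nu_{s'}(\phi)-\nu_s(\phi)-\frac1\tau\sum_{u\in V}\nu_u(\mathcal L\phi)
=\sum_{u\in V}\sum_xf_u(x)\big(\alpha_u^\phi(x)-\beta_u^\phi(x)\big)+R,
\end{equation}
where $\E|R|\le C\|\phi\|k^{-1/2}\le C\|\phi\|\delta$.

Apply \eqref{eq:mart} with $f_0\equiv1$, so that $\nu_u=\mu_u$. On $\A$ the left side is $O(\|\phi\|\delta)$, by \eqref{eq:quantile} and $\int\mathcal L\phi\,2r\,dr=0$. Therefore, for every $\phi\in\mathcal D$,
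\begin{equation}\label{eq:balance}
\E\Big[\,\Big|\sum_{u\in V}\sum_x\big(\alpha_u^\phi(x)-\beta_u^\phi(x)\big)\Big|\,;\A\Big]\le C\|\phi\|\delta .
\end{equation}
It remains to insert the weights $f_u(x)$ into this bound.

\medskip\noindent\textit{Step 2: the weights vary slowly.} Let $F_u(q)=f_u(x_u(q))$, extended by $1$ for $q\le0$ and by $0$ for $q>1$. Put $G_u(q)=\int_0^qF_u$. Since $F_u$ is nonincreasing,
\[
G_u(q)=\max\Big\{\sum_x\nu_u(x)g(x):\ 0\le g\le1,\ \sum_x\mu_u(x)g(x)=q\Big\},\qquad0\le q\le1.
\]
If $g$ is admissible at time $u+1$, then $K_{u,u+1}g$ is admissible at time $u$ and gives the same value. So for every real $q$, $G_u(q)$ is nonincreasing in $u$, with total decrease at most $1$.

Let $h=1/\lceil\delta^{-1/6}\rceil$ and $q_i=ih$. Split $[0,t)$ into at most $Ch^{-2}$ intervals $V$, each of at most $h^2\tau$ steps. For $0\le i\le1/h$, let $\mathrm{osc}(V,i)$ be the oscillation of $F_u(q)$ over $u\in V$ and $q\in[q_{i-2},q_{i+2}]$. If $V=[s,s')$, then for such $u$ and $q$,
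\begin{align*}
F_u(q)&\le\frac{G_s(q_{i-2})-G_{s'}(q_{i-3})}{h}\le F_s(q_{i-3})+\frac{(G_s-G_{s'})(q_{i-3})}{h},\\
F_u(q)&\ge\frac{G_{s'}(q_{i+3})-G_s(q_{i+2})}{h}\ge F_s(q_{i+3})-\frac{(G_s-G_{s'})(q_{i+3})}{h}.
\end{align*}
Subtract these bounds and sum. The terms in $F_s$ telescope in $i$, and the terms in $G$ telescope in $V$. Hence
\begin{equation}\label{eq:osc}
\sum_{V,i}\mathrm{osc}(V,i)\le Ch^{-2}.
\end{equation}

\medskip\noindent\textit{Step 3: localization.} We have $|\phi'(r)|\le2\|\phi\|r(1-r)$. Adding and subtracting $2\|\phi\|(r^2/2-r^3/3)$ and rescaling, we may assume that $\phi'\ge0$ and $\|\phi\|\le1$. Choose a smooth nonnegative partition of unity $(\chi_i)_{0\le i\le1/h}$ on $[0,1]$, with $\chi_i$ supported in $[q_{i-1},q_{i+1}]$ and $|\chi_i'|+|\chi_i''|\le Ch^{-2}$. Put
\[
\psi_i(r)=\int_0^r\chi_i(v^2)\phi'(v)\,dv .
\]
Then $\psi_i\in\mathcal D$ and $\|\psi_i\|\le Ch^{-2}$. The weights $\alpha^{\psi_i}$ and $\beta^{\psi_i}$ are nonnegative, and their sums over $i$ are $\alpha^\phi$ and $\beta^\phi$. Let $\bar\alpha(V,i)$ and $\bar\beta(V,i)$ be their total masses over $u\in V$ and all sites.

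Work on $\A$. Since $\psi_i'(r)/r\le1$, we have $\bar\beta(V,i)\le h^2(2h+2\delta)\le Ch^3$. If either weight is nonzero at $(u,x)$, then $q=\mu_u[1,x]$ satisfies $|q-q_i|\le h+2/m+\delta\le2h$, and $f_u(x)=F_u(q)$. Thus
\[
\Big|\sum_{u\in V}\sum_xf_u(x)\big(\alpha_u^{\psi_i}(x)-\beta_u^{\psi_i}(x)\big)\Big|
\le|\bar\alpha(V,i)-\bar\beta(V,i)|+Ch^3\,\mathrm{osc}(V,i).
\]
There are at most $Ch^{-3}$ pairs $(V,i)$. By \eqref{eq:balance} applied to $\psi_i$, and by \eqref{eq:osc}, the sum over all pairs has expectation on $\A$ at most $C(\delta h^{-5}+h)\le C\delta^{1/6}$. Now use \eqref{eq:mart} on $[0,t)$.
\end{proof}

\begin{lemma}\label{lem:cdf}
For $a\in[0,1]$ and $\tau/2\le t\le2\tau$,
\[
\E\Big[\,\Big\|\int_0^a\big(\kappa_{0,t}(q,\cdot)-p_{t/\tau}(q,\cdot)\big)\,dq\Big\|_1\,;\,\A_{0,t}(\delta)\Big]\le C\delta^{1/60}.
\]
\end{lemma}

\begin{proof}
Take $\nu_0(x)=|I_0(x)\cap(0,a]|$ in Lemma~\ref{lem:weak}, and keep the notation of its proof. Then $F_t=\int_0^a\kappa_{0,t}(q,\cdot)\,dq$ on $(0,1]$. Let $1\le j\le j_*:=\lceil\delta^{-1/30}\rceil$, and put
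\[
\varrho=z_j^2/\tau\le1,\qquad y_u=\nu_u(\phi_j),\qquad R_u=y_u-y_0+\varrho\sum_{v<u}y_v .
\]
Solving the recursion gives
\[
y_t=(1-\varrho)^ty_0+R_t-\varrho\sum_{u<t}(1-\varrho)^{t-1-u}R_u .
\]
By Lemma~\ref{lem:weak} and \eqref{eq:bessel}, $\E[|R_u|;\A]\le Cj^{7/2}\delta^{1/6}$ for all $u\le t$. Also $|(1-\varrho)^t-e^{-\varrho t}|\le t\varrho^2\le C\delta$. On $\A$, \eqref{eq:quantile} shows that $y_t$ and $y_0$ are within $Cj^{7/2}\delta$ of $\int_0^1 F_te_j$ and $\int_0^ae_j$, respectively. Hence
\[
\E\Big[\,\Big|\int_0^1F_te_j-e^{-z_j^2t/\tau}\int_0^ae_j\Big|\,;\A\Big]\le Cj^{7/2}\delta^{1/6}.
\]
The quantity inside the absolute value is the $j$th coefficient of the function in the statement. The coefficient with $j=0$ vanishes. For $j>j_*$ the coefficient is at most $C/j$ in absolute value by \eqref{eq:bessel}, because $F_t$ is a mixture of indicators of intervals $(0,a']$. So the $L^2$ norm of the function has expectation on $\A$ at most $C(j_*^{9/2}\delta^{1/6}+j_*^{-1/2})\le C\delta^{1/60}$.
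\end{proof}

\subsection{A local limit theorem}

Total positivity turns Lemma~\ref{lem:cdf} into a bound for every starting point.

\begin{lemma}\label{lem:llt}
For $\tau\le t\le2\tau$,
\[
\E\Big[\sup_q\|\kappa_{0,t}(q,\cdot)-p_{t/\tau}(q,\cdot)\|_1\,;\,\A_{0,t}(\delta)\Big]\le C\delta^{1/540}.
\]
\end{lemma}

\begin{proof}
Write $\A=\A_{0,t}(\delta)$, and now let $h=1/\lceil\delta^{-1/180}\rceil$. We treat three ranges of $q$.

\medskip\noindent\textit{The interior.} Here we need only $\tau/2\le t\le2\tau$. Let $\bar\kappa_i$ and $\bar p_i$ be the averages of $\kappa_{0,t}(q,\cdot)$ and $p_{t/\tau}(q,\cdot)$ over $q\in((i-1)h,ih]$. Lemma~\ref{lem:cdf} gives
\[
\E\big[\max_i\|\bar\kappa_i-\bar p_i\|_1;\A\big]\le Ch^{-2}\delta^{1/60}\le Ch .
\]
If $q$ lies in the $i$th interval and $1<i<1/h$, then $\bar\kappa_{i-1}\preceq\kappa_{0,t}(q,\cdot)\preceq\bar\kappa_{i+1}$. By Lemma~\ref{lem:order},
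\[
\|\kappa_{0,t}(q,\cdot)-\bar\kappa_{i-1}\|_1\le\|\bar\kappa_{i+1}-\bar\kappa_{i-1}\|_1 .
\]
Since $p$ is Lipschitz, we obtain
\begin{equation}\label{eq:interior}
\E\Big[\sup_{h<q\le1-h}\|\kappa_{0,t}(q,\cdot)-p_{t/\tau}(q,\cdot)\|_1;\A\Big]\le Ch .
\end{equation}

\medskip\noindent\textit{The right end.} We may assume that $\Delta_0\le\delta$. Then $x=x_0(1-h)$ satisfies $1-x^2/m^2\le h+\delta$. By Lemma~\ref{lem:crude},
\[
\E\sup_{q>1-h}\|\kappa_{0,t}(q,\cdot)-\kappa_{0,t}(1-h,\cdot)\|_1\le2\,\P(H_x>\tau)\le h+\delta .
\]
Together with \eqref{eq:interior} and the Lipschitz property of $p$, this gives the bound $Ch$ for $q>1-h$.

\medskip\noindent\textit{The left end.} Let $s=\lceil h^{1/3}\tau\rceil$ and $q\le h$. By stochastic monotonicity, for every $a$,
\[
\int_0^a\kappa_{0,t}(q,\cdot)\le\int_0^{2h}\kappa_{0,s}(q,\cdot)+\int_0^a\kappa_{s,t}(2h,\cdot).
\]
Since $\kappa_{0,t}(q,\cdot)\preceq\kappa_{0,t}(2h,\cdot)$, Lemma~\ref{lem:order} yields
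\begin{equation}\label{eq:left}
\|\kappa_{0,t}(q,\cdot)-\kappa_{0,t}(2h,\cdot)\|_1\le2\int_0^{2h}\kappa_{0,s}(q,\cdot)+\|\kappa_{s,t}(2h,\cdot)-\kappa_{0,t}(2h,\cdot)\|_1 .
\end{equation}
Apply \eqref{eq:interior} on $[0,t]$ and, by the Markov property, on $[s,t]$. As $p_\theta$ is Lipschitz in $\theta$, the last term of \eqref{eq:left} has expectation on $\A$ at most $Ch^{1/3}$.

On $\A$, the integral in \eqref{eq:left} is at most $K_{0,s}(x,[1,m\sqrt{3h}])$, where $x$ is now the leftmost occupied site at time $0$. The mean of this quantity is the probability that card $c$, started from $x$, is at a site at most $m\sqrt{3h}$ at time $s$. By \eqref{eq:jumps}, the card stochastically dominates the walk $Y$ on $\{1,\dots,m\}$ that starts from $x$ and moves to each neighbor with probability $2/W$. Indeed, the two can use the same attempted steps, with some left steps of the card suppressed. The walk $Y$ has cosine eigenfunctions and eigenvalues
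\[
0\le1-\tfrac4W\big(1-\cos\tfrac{\pi j}m\big)\le e^{-4j^2/\tau},\qquad0\le j<m .
\]
Hence $\P(Y_s=y)\le m^{-1}\big(1+2\sum_{j\ge1}e^{-4j^2s/\tau}\big)\le Ch^{-1/6}/m$, and $\P(Y_s\le m\sqrt{3h})\le Ch^{1/3}$.

Combining these bounds with \eqref{eq:interior} at the point $2h$, the range $q\le h$ contributes at most $Ch^{1/3}\le C\delta^{1/540}$.
\end{proof}

\subsection{Long times}

Define
\[
D_c(t)=\sup_q\|\kappa^c_{0,t}(q,\cdot)-p_{t/\tau_c}(q,\cdot)\|_2 .
\]
We need to bound this relative to $e^{-\lambda t/\tau_c}$, which is about $n^{-1/2}$ or smaller at the times of interest. This is possible because the errors of successive time blocks act only on the part of the density that has not yet decayed.

\begin{lemma}\label{lem:long}
Let $t\ge\tau$ and $\ell=\lfloor t/\tau\rfloor$. Put $s_b=b\tau$ for $0\le b<\ell$, and $s_\ell=t$. Given numbers $\delta_1,\dots,\delta_\ell\ge k^{-1/2}$, let
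\[
\A=\bigcap_{b=1}^\ell\A_{s_{b-1},s_b}(\delta_b),\qquad\Gamma=\sum_{b=1}^\ell\delta_b^{1/1080}.
\]
Then
\[
\E[D_c(t)^2;\A]^{1/2}\le Ce^{-\lambda t/\tau}\big(e^{C\Gamma}-1\big)+\sqrt k\,(C\Gamma/\ell)^\ell .
\]
\end{lemma}

\begin{proof}
Let $\theta_b=(s_b-s_{b-1})/\tau\in[1,2]$, and put
\[
Q_b=p_{\theta_b}-1,\qquad E_b=\kappa_{s_{b-1},s_b}-p_{\theta_b},\qquad\zeta_b=\sup_q\|E_b(q,\cdot)\|_1^{1/2}\le\sqrt2 .
\]
The kernels $Q_b$ and $E_b$ integrate to zero in each variable. Composing the blocks, we get
\[
\kappa_{0,t}-p_{t/\tau}=(Q_1+E_1)\cdots(Q_\ell+E_\ell)-Q_1\cdots Q_\ell=\sum_{\emptyset\ne S\subset\{1,\dots,\ell\}}\Pi_S,
\]
where $\Pi_S$ is the ordered product with factor $E_b$ for $b\in S$ and $Q_b$ for $b\notin S$.

Let kernels act on densities from the right. The rows of $E_b$ have $L^1$ norm at most $\zeta_b^2$, and its columns have $L^1$ norm at most $2$. So $E_b$ has operator norm at most $\sqrt2\,\zeta_b$ on $L^1$ and, by the Cauchy--Schwarz inequality, on $L^2$. The kernel $Q_b$ has norm $e^{-\lambda\theta_b}\ge e^{-2\lambda}$ on $L^2$, and it is bounded pointwise by $C$.

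Suppose that $\Pi_S$ has a factor $Q_b$. Estimate the factors before the first such $Q_b$ in $L^1$, that factor from $L^1$ to $L^2$, and the later factors in $L^2$. This gives
\[
\sup_q\|\Pi_S(q,\cdot)\|_2\le Ce^{-\lambda t/\tau}\prod_{b\in S}(C\zeta_b).
\]
For $S=\{1,\dots,\ell\}$, use $|E_1|\le Ck$, which implies $\|E_1(q,\cdot)\|_2\le C\sqrt k\,\zeta_1$. The bound is then $\sqrt k\prod_b(C\zeta_b)$.

Lemma~\ref{lem:llt} holds for every initial environment. By the Markov property,
\[
\E\Big[\prod_{b\in S}\zeta_b^2;\A\Big]^{1/2}\le\prod_{b\in S}\big(C\delta_b^{1/1080}\big).
\]
Sum over $S$ using Minkowski's inequality. The proper subsets give the first term of the claim. The full set gives the second, by the inequality of arithmetic and geometric means.
\end{proof}

\subsection{Summing over the cards}\label{sec:sum}

From now on $w$ is fixed and limits are taken as $n\to\infty$. We treat both chains together, with
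\[
(M,t)=(2N,\,T_n^L(w))\qquad\text{or}\qquad(M,t)=(n-2,\,T_n(w)).
\]
Put $\sigma_c=e^{-\lambda t/\tau_c}$. Clearly $\max_c\sigma_c\to0$.

\begin{lemma}\label{lem:variance}
In both cases, $\sum_{c\le M}\sigma_c^2\to e^{-w}$.
\end{lemma}

\begin{proof}
Let $y=\lambda t/n^3$, so that $y\sim\log n$ and $\sigma_c^2=\exp\big(-yn^3/((n-2)m_c^2)\big)$. The $n$ leaves have $m_c=n-1$ and together contribute $(1+o(1))ne^{-y}$.

An internal card $c=n-i$, with $i\ge2$, satisfies $\sigma_c^2\le e^{-y}e^{-2yi/n}$. The ratio of the two sides tends to $1$ uniformly for $i\le ny^{-2/3}$. Summing the geometric series, the internal cards contribute $(1+o(1))ne^{-y}/(2y)$. The claim follows from the definitions of $T_n^L(w)$ and $T_n(w)$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\Sigma=\sum_{c\le M}D_c(t)^2$. If $X_0\sim\pi^L$, then $\Sigma\to0$ in probability. If $X_0$ is exchangeable, then for fixed $A\ge1$ and $\gamma>0$,
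\[
\P(\Sigma>\gamma)\le\frac4A+\frac{C_Ae^{-w}}\gamma+o(1),
\]
uniformly in the law of $X_0$. The constant $C_A$ depends only on $A$.
\end{lemma}

\begin{proof}
First consider the cards that are not principal. From $\|g\|_2^2\le\|g\|_\infty\|g\|_1$ and \eqref{eq:plarge} we get $D_c(t)^2\le Ck_c(\rho_c(t)+\sigma_c)$. Since $\lambda<15$, we have $t/\tau_c\ge(n/m_c)^2(\log n)/30$ for large $n$. Lemma~\ref{lem:crude} then gives
\[
\E D_c(t)^2\le Ck_c\,2^{-t/\tau_c}\le Ck_c\,n^{-(n/m_c)^2/50}.
\]
The cards with $m_c<n/20$ contribute $O(n^{2-8})$ to $\E\Sigma$. Those with $k_c<n^{1/200}$ number at most $2n^{1/200}$ and contribute $O(n^{1/100-1/50})$. Both contributions tend to zero.

Now let $c$ be principal and fix $A\ge0$. Then $\tau_c\ge\tau_N/400$, so the number $\ell$ of blocks in Lemma~\ref{lem:long} lies between two constant multiples of $\log n$. The event $\mathcal G_A$ of Lemma~\ref{lem:shape} is contained in the event $\A$ of Lemma~\ref{lem:long} with
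\[
\delta_b=40A\,2^{-b/800}+2n^{-1/800}\ \ge\ k_c^{-1/2}.
\]
For this choice $\Gamma\le CA^{1/1080}+o(1)$, and $(C\Gamma/\ell)^\ell$ decays faster than any power of $n$. Both estimates are uniform in $c$. By Lemmas~\ref{lem:long} and~\ref{lem:variance},
\[
\E[\Sigma;\mathcal G_A]\le C\big(\exp(CA^{1/1080})-1\big)^2e^{-w}+o(1).
\]
Both claims now follow from Markov's inequality and Lemma~\ref{lem:shape}, with $A=0$ in the stationary case.
\end{proof}

We can now replace the chain by a product measure. Let $\Lambda$ be the random probability measure on $(0,1]^M$ whose coordinates are independent with densities
\[
g_c=p_{t/\tau_c}(U_0(c),\cdot).
\]
By \eqref{eq:plarge}, $|g_c-1|\le C\sigma_c\le1/2$ for large $n$. Condition on $X_0$ and $U_0$. Let $\mathcal F_c$ be generated by the trajectories of cards $1,\dots,c$ up to time $t$, together with $U_t(1),\dots,U_t(c)$. By Lemma~\ref{lem:kernel}(ii), the density of $U_t(c)$ given $\mathcal F_{c-1}$ is $\kappa^c_{0,t}(U_0(c),\cdot)$, which is within $D_c(t)$ of $g_c$ in $L^2$. Apply Lemma~\ref{lem:chainrule} and \eqref{eq:dist}, and then average over $X_0$ and $U_0$. For every $\gamma>0$,
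\begin{equation}\label{eq:reduction}
\E\,\big|\,d_{X_0}(t)-\|\Lambda-\Leb\|_{TV}\big|\le\P(\Sigma>\gamma)+\sqrt\gamma .
\end{equation}

\section{Lower bound}\label{sec:lower}

We prove Theorem~\ref{thm:profile} and deduce the lower bounds from it.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Let $X_0\sim\pi^L$ and $v=e^{-w}$. By \eqref{eq:reduction} and Lemma~\ref{lem:sum}, it suffices to find the limit in probability of $\|\Lambda-\Leb\|_{TV}$.

By \eqref{eq:plarge}, $\|g_c-1\|_2^2=\sigma_c^2\big(e_1(U_0(c))^2+o(1)\big)$, uniformly in $c$ and $U_0$. The variables $U_0(c)$ are independent and uniform, $e_1$ is bounded, and $\int e_1^2=1$. Since $\max_c\sigma_c\to0$, Lemma~\ref{lem:variance} and Chebyshev's inequality give
\begin{equation}\label{eq:lln}
\sum_{c\le M}\|g_c-1\|_2^2\longrightarrow v
\end{equation}
in probability. It is therefore enough to treat deterministic sequences of values of $U_0$ along which \eqref{eq:lln} holds.

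Let $Y_1,\dots,Y_M$ be independent and uniform on $(0,1]$. The variables $g_c(Y_c)-1$ are independent and centered. They tend to zero uniformly, and their variances sum to $v+o(1)$. By Lindeberg's theorem their sum converges in law to $\mathcal N(0,v)$. By Chebyshev's inequality the sum of their squares converges in probability to $v$. Expanding the logarithm, $\sum_c\log g_c(Y_c)$ converges in law to a variable $\Xi\sim\mathcal N(-v/2,v)$. Hence
\[
\|\Lambda-\Leb\|_{TV}=\E\Big(1-\prod_cg_c(Y_c)\Big)_+\longrightarrow\E(1-e^{\Xi})_+=2\Phi(\sqrt v/2)-1 .\qedhere
\]
\end{proof}

Given $\varepsilon\in(0,1)$, choose $w$ so negative that $2\Phi(\frac12e^{-w/2})-1>\varepsilon$. By Theorem~\ref{thm:profile}, for large $n$ some initial tree has $d_\xi(t)>\varepsilon$. As $d_\xi$ is nonincreasing, $t_n^L(\varepsilon)>T_n^L(w)$ and $t_n(\varepsilon)>T_n(w)$. These are the lower bounds of Theorem~\ref{thm:main}.

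\section{Upper bound}\label{sec:upper}

Fix any initial tree $\xi$. Let $X_0$ have the shape of $\xi$, with its leaves labeled uniformly at random. Then $X_0$ is exchangeable. Relabeling the leaves preserves both the transition probabilities and $\pi^L$, so $d_{X_0}(t)=d_\xi(t)$.

By Pinsker's inequality, \eqref{eq:plarge} and Lemma~\ref{lem:variance}, for every value of $U_0$,
\[
\|\Lambda-\Leb\|_{TV}\le\Big(\frac12\sum_{c\le M}\|g_c-1\|_2^2\Big)^{1/2}\le Ce^{-w/2}+o(1).
\]
Combine this with \eqref{eq:reduction} and Lemma~\ref{lem:sum}. For all $A\ge1$ and $\gamma>0$,
\[
\limsup_{n\to\infty}\ \max_\xi d_\xi(t)\le Ce^{-w/2}+\frac4A+\frac{C_Ae^{-w}}{\gamma}+\sqrt\gamma .
\]
Given $\varepsilon\in(0,1)$, take $A=16/\varepsilon$ and $\gamma=\varepsilon^2/16$. Then take $w$ so large that the two terms involving $w$ sum to less than $\varepsilon/2$. For large $n$ we obtain $t_n^L(\varepsilon)\le T_n^L(w)$ and $t_n(\varepsilon)\le T_n(w)$. This completes the proof of Theorem~\ref{thm:main}.\qed

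\section{Discussion}

Erasing the leaf labels shrinks the state space by a superexponential factor. For the adjacent-swap chain, Theorem~\ref{thm:main} shows that it shortens the mixing time only by a fraction asymptotic to $\log\log n/\log n$. The reason is that the internal nodes of lowest rank range over almost as many sites as the leaves do, and so they forget their positions almost as slowly.

Theorem~\ref{thm:profile} concerns a typical initial tree. For the worst initial tree we have found the location and the width of the transition, but not its profile. From an atypical tree, the free cards can be far from their equilibrium distribution during the first $O(n^3)$ steps. Our argument bounds the effect of that period by a constant and does not evaluate it.

The proof also relies on the coalescent being the target distribution. A Metropolis correction for a posterior distribution would in general destroy the Markov property of the environment in Lemma~\ref{lem:kernel}, and our results do not cover that case.

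\begin{thebibliography}{99}

\bibitem{Aldous83} D.~Aldous. Random walks on finite groups and rapidly mixing Markov chains. In {\em S\'eminaire de Probabilit\'es XVII}, pages 243--297. Springer, 1983.

\bibitem{Aldous00} D.~Aldous. Mixing time for a Markov chain on cladograms. {\em Combinatorics, Probability and Computing}, 9(3):191--204, 2000.

\bibitem{Blumberg} O.~Blumberg. Cutoff for the transposition walk on permutations with one-sided restrictions. arXiv:1202.4797, 2012.

\bibitem{Defant} C.~Defant. Cutoff for the adjacent transposition shuffle on a cycle. arXiv:2609.40076, 2026.

\bibitem{DH} P.~Diaconis and S.~Holmes. Random walks on trees and matchings. {\em Electronic Journal of Probability}, 7, 2002.

\bibitem{FT} V.~F\'eray and L.~Teyssier. The Aldous chain on cladograms mixes in order $n^2$ steps. arXiv:2609.16955, 2026.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

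\bibitem{JK} S.~Janson and G.~Kersting. On the total external length of the Kingman coalescent. {\em Electronic Journal of Probability}, 16:2203--2218, 2011.

\bibitem{Karlin} S.~Karlin. {\em Total Positivity}, volume~I. Stanford University Press, 1968.

\bibitem{Kingman} J.~F.~C. Kingman. The coalescent. {\em Stochastic Processes and their Applications}, 13(3):235--248, 1982.

\bibitem{KL} C.~Kipnis and C.~Landim. {\em Scaling Limits of Interacting Particle Systems}. Springer, 1999.

\bibitem{Lacoin} H.~Lacoin. Mixing time and cutoff for the adjacent transposition shuffle and the simple exclusion. {\em The Annals of Probability}, 44(2):1426--1487, 2016.

\bibitem{LacoinProfile} H.~Lacoin. The cutoff profile for the simple exclusion process on the circle. {\em The Annals of Probability}, 44(5):3399--3430, 2016.

\bibitem{Morris} B.~Morris. The mixing time for simple exclusion. {\em The Annals of Applied Probability}, 16(2):615--635, 2006.

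\bibitem{MRS} B.~Morris, P.~Rogaway, and T.~Stegers. How to encipher messages on a small domain. In {\em Advances in Cryptology, CRYPTO 2009}, pages 286--302. Springer, 2009.

\bibitem{Palacios} J.~A. Palacios, A.~V\'eber, L.~Cappello, Z.~Wang, J.~Wakeley, and S.~Ramachandran. Bayesian estimation of population size changes by sampling Tajima's trees. {\em Genetics}, 213(3):967--986, 2019.

\bibitem{Rosenblatt} M.~Rosenblatt. Remarks on a multivariate transformation. {\em The Annals of Mathematical Statistics}, 23(3):470--472, 1952.

\bibitem{Schweinsberg} J.~Schweinsberg. An $O(n^2)$ bound for the relaxation time of a Markov chain on cladograms. {\em Random Structures \& Algorithms}, 20(1):59--70, 2002.

\bibitem{SP} M.~Simper and J.~A. Palacios. An adjacent-swap Markov chain on coalescent trees. arXiv:2012.08030, 2020.

\bibitem{TY} P.~Tang and S.~Yang. Cutoff of the interchange process with inhomogeneous conductances. arXiv:2611.36779, 2026.

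\bibitem{Watson} G.~N. Watson. {\em A Treatise on the Theory of Bessel Functions}. Cambridge University Press, second edition, 1944.

\bibitem{Wilson} D.~B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. {\em The Annals of Applied Probability}, 14(1):274--325, 2004.

\end{thebibliography}

\end{document}
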